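\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title[On dimension-free convergence of cyclic Jacobi methods]{On dimension-free convergence of cyclic Jacobi methods with inner and outer rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pivot element of a Hermitian matrix of order $n$ can be annihilated by two rotations, the inner and the outer one. We show that choosing between them yields cyclic Jacobi methods whose rate does not deteriorate with $n$. For every pivot ordering we find a constant $\gamma$ and a deterministic choice, based on precomputed weights, such that one cycle gives $S^2(A')\leq\gamma S^2(A)$, where $S$ is the off-norm. If a fair coin makes the choice, the bound holds in expectation and is attained. For $n$ a power of two we construct a parallel ordering with $\gamma<1/2$. As $n\to\infty$, the constant tends to $1/\eu$ for this ordering and for almost all orderings, and no ordering has an asymptotically smaller constant. Under these orderings a similar choice makes the Cholesky-Jacobi method for $Ax=\lambda Bx$ reach tolerance $\epsilon$ in $O(\log(n\kappa/\epsilon))$ cycles, where $\kappa$ is the scaled condition number of the positive definite matrix $B$. If $A$ is also positive definite, the random choice gives, with high probability and in a stated model of rounding errors, high relative accuracy under every cyclic ordering.
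\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be Hermitian of order $n\geq3$ and let $N=n(n-1)/2$. A Jacobi method generates the matrices
\begin{equation}\label{process}
A^{(k+1)}=U_k^*A^{(k)}U_k,\quad k\geq0,\quad A^{(0)}=A,
\end{equation}
where $U_k=R(i_k,j_k,\phi_k,\alpha_k)$ acts in the plane $(i_k,j_k)$ as
\[
\begin{bmatrix}\cos\phi_k&-\eu^{\imath\alpha_k}\sin\phi_k\\ \eu^{-\imath\alpha_k}\sin\phi_k&\cos\phi_k\end{bmatrix}.
\]
The pivot element $a_{ij}$ of the current matrix is annihilated if
\begin{equation}\label{angles}
\alpha=\arg(a_{ij}),\qquad \tan2\phi=\frac{2|a_{ij}|}{a_{ii}-a_{jj}}.
\end{equation}
A solution $\phi\in[-\pi/4,\pi/4]$ gives the \emph{inner} rotation, and $\phi+\pi/2$ gives the \emph{outer} one. The method is \emph{cyclic} if it repeats a fixed ordering of all $N$ pivot pairs. Its progress is measured by the off-norm $S(X)=\|X-\diag(X)\|_F$.

Since the work of Forsythe and Henrici~\cite{FH}, the convergence theory has kept $\cos\phi_k$ away from zero, most often by using only inner rotations. Its central estimate is
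\begin{equation}\label{goal}
S^2(A')\leq\gamma S^2(A),\qquad \gamma<1,
\end{equation}
where $A'$ results from one or several cycles. Such estimates are known for the serial strategies~\cite{HZ} and for the generalized serial strategies~\cite{HB17}, which contain the weak wavefront strategies of~\cite{SS}. Hari and Begovi\'c Kova\v{c}~\cite{HB} proved them for complex matrices and deduced the global convergence of the Cholesky-Jacobi method. Complex block methods are treated in~\cite{BH24}. In these results the guaranteed value of $1-\gamma$ is exponentially small in $n$. For a parallel ordering with $n=4$, one cycle need not satisfy~\eqref{goal} with any $\gamma<1$, see~\cite{BH17}.

In computations, on the other hand, a few cycles usually suffice, and Brent and Luk~\cite{BL} conjectured that their number is $O(\log n)$. The constant $\gamma=1/\eu$ for $N$ steps is classical if the largest element is always taken as the pivot. It also holds in expectation for independent random pivots, which were studied by Detherage and Shah~\cite{DS}. Both strategies give up the fixed ordering on which parallel implementations rely. We know of no published bound that is independent of $n$ for a cyclic method.

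In this paper we obtain such bounds by using both solutions of~\eqref{angles}. The ordering stays fixed and every pivot is annihilated. With each ordering $\Or$ we associate a number $\gamma_t(\Or)$ for which $t$ cycles satisfy~\eqref{goal}. This holds for every matrix if the rotation is chosen by a weighted test with $O(n)$ operations, and in expectation if it is chosen by a coin. Our main results describe this number.
\begin{itemize}
\item For $n=2^m$, an explicit ordering with $n-1$ parallel steps has $\gamma_1\leq\eu^{-1+(m-1)/n}<1/2$ (Theorem~\ref{tm:shift}).
\item Every ordering has $\gamma_1\geq1/\eu-o(1)$, and almost all orderings have $\gamma_1=1/\eu+o(1)$ (Theorems~\ref{tm:lower} and~\ref{tm:random}). In particular,
\[
\lim_{n\to\infty}\ \min_{\Or}\gamma_1(\Or)=1/\eu .
\]
\item The row-cyclic ordering needs $t\geq(n-1)/64$ to reach $\gamma_t\leq1/2$. After almost any permutation of the pivots within the rows, $t=4$ is enough (Theorem~\ref{tm:serial}). Thus the permutations allowed in~\cite{HB17,HB} can gain a factor of order $n$.
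\end{itemize}

These results do not concern the method restricted to inner rotations, so they do not settle the conjecture from~\cite{BL} in its original form. The constant $\gamma_t$ is sharp for the coin rule. It is also the best constant that any rule can guarantee for arbitrary rotation angles, which is the setting of Jacobi operators. We do not exclude better bounds for deterministic rules that exploit~\eqref{angles}.

The second part of the paper deals with the positive definite generalized eigenvalue problem (PGEP). Although the transformations are no longer unitary, the same constants give the rate of the Cholesky-Jacobi method. They also bound the scaled condition numbers of all its iterates. The growth of such numbers is the factor left uncontrolled in the accuracy analysis of Demmel and Veseli\'c~\cite{DV}, see also~\cite{Ma}.

Outer rotations were used by Stewart~\cite{St}, and Drma\v{c}~\cite{Dr} permuted the columns of block transformations to enforce a cosine condition. The measure used in Section~\ref{sec:pgep} is due to Detherage and Shah~\cite{DS}, who proved its decay, and numerical stability, under independent random pivots. Our weighted test is an instance of the method of conditional expectations~\cite{AS}.

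There are three further sections. Section~\ref{sec:method} defines the method and its constants. Section~\ref{sec:strategies} estimates the constants for several pivot strategies. Section~\ref{sec:pgep} contains the application to the PGEP.

\section{Jacobi method with inner and outer rotations}\label{sec:method}

Let $\mathcal P_n$ be the set of the $N$ pairs of distinct indices, where $(r,s)$ and $(s,r)$ are identified. An ordering $\Or=p_0,\ldots,p_{N-1}$ of $\mathcal P_n$ is continued periodically, and $p_k=(i_k,j_k)$. Vectors in $\mathbb R^N$ are indexed by $\mathcal P_n$. We denote the unit vectors by $e_p$ and the vector of ones by $\one$. To a Hermitian matrix $A$ we assign the vector
\[
x(A)=(2|a_{rs}|^2)_{(r,s)\in\mathcal P_n},\qquad\text{so that}\quad S^2(A)=\langle\one,x(A)\rangle .
\]

Up to factors of modulus one, $R(i,j,\phi+\pi/2,\alpha)$ is $R(i,j,\phi,\alpha)$ with columns $i$ and $j$ interchanged. These factors affect none of the quantities below. Hence an outer step can be carried out as an inner step followed by the interchange of the two pivot rows and columns. If $a_{ij}=0$ we take $\phi=0$, and the interchange is still allowed. Because of the interchanges, the diagonal elements can be expected to converge only up to their order.

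\subsection{Averaged annihilators}

The Jacobi annihilators of~\cite{HZ,HB} apply a rotation with arbitrary angles and then set the pivot elements to zero. We use a counterpart that does not depend on the angles.

\begin{Definition}
The \emph{averaged annihilator} $P_{ij}$ is the linear map on $\mathbb R^N$ that replaces $x_{ij}$ by zero, replaces both $x_{ir}$ and $x_{jr}$ by $(x_{ir}+x_{jr})/2$ for every $r\notin\{i,j\}$, and keeps the other entries.
\end{Definition}

The matrix $P_{ij}$ is an orthogonal projection with nonnegative entries and row sums at most one. We write $P_k$ for $P_{i_kj_k}$.

\begin{Lemma}\label{lm:average}
Let $\phi$ and $\alpha$ be arbitrary. Let $A'$ and $A''$ be obtained from $A$ by the rotations $R(i,j,\phi,\alpha)$ and $R(i,j,\phi+\pi/2,\alpha)$, respectively, after which the pivot elements are set to zero. Then
\begin{equation}\label{average}
\tfrac12\big(x(A')+x(A'')\big)=P_{ij}\,x(A).
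\end{equation}
\end{Lemma}

\begin{proof}
For $r\notin\{i,j\}$ we have $|a''_{ir}|=|a'_{jr}|$, $|a''_{jr}|=|a'_{ir}|$ and $|a'_{ir}|^2+|a'_{jr}|^2=|a_{ir}|^2+|a_{jr}|^2$. The elements outside the pivot rows and columns do not change.
\end{proof}

\begin{Definition}
For an ordering $\Or$ and an integer $t\geq1$ define the \emph{weights}
\begin{equation}\label{weights}
w^{(tN)}=\one,\qquad w^{(k)}=P_kw^{(k+1)},\quad 0\leq k<tN,
\end{equation}
and the constants
\[
\gamma_t(\Or)=\|w^{(0)}\|_\infty,\qquad d(\Or)=\min\{t\geq1 \mid \gamma_t(\Or)\leq1/2\}.
\]
\end{Definition}

Since $\gamma_t=\|(P_0\cdots P_{N-1})^t\|_\infty$, we have $\gamma_{s+t}\leq\gamma_s\gamma_t$. The weights do not depend on $A$. The differences of weights required below can be tabulated in advance with $O(tn^3)$ operations.

\begin{Algorithm}\label{alg}
Step $k$ with the pivot pair $(i,j)$, $0\leq k<tN$.
\vspace{0.5ex}\hrule\vspace{0.5ex}
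\upshape
\begin{algorithmic}
\State Apply the inner rotation to $A$.
\State \emph{Weighted rule:} $\Delta=\sum_{r\neq i,j}\big(w^{(k+1)}_{ir}-w^{(k+1)}_{jr}\big)\big(|a_{ir}|^2-|a_{jr}|^2\big)$.
\State \emph{Random rule:} $\Delta=\pm1$, by an independent fair coin.
\If{$\Delta>0$}
\State Interchange rows $i,j$ and columns $i,j$ of $A$.
\EndIf
\end{algorithmic}
\vspace{0.5ex}\hrule
\end{Algorithm}

One of the two rules is used throughout. After $t$ cycles the same weights are used again.

\begin{Theorem}\label{tm:basic}
Let $\Or$ be any ordering, $t\geq1$, and let $A$ be Hermitian.
\begin{itemize}
\item[(i)] Under the weighted rule, $S^2(A^{(tN)})\leq\langle w^{(0)},x(A)\rangle\leq\gamma_t(\Or)S^2(A)$.
\item[(ii)] Under the random rule, $\E\,S^2(A^{(tN)})=\langle w^{(0)},x(A)\rangle$. Hence $\gamma_t(\Or)$ is the maximum of $\E\,S^2(A^{(tN)})/S^2(A)$ over all nondiagonal $A$.
\item[(iii)] Consider the process with arbitrary angles $\phi_k\in[-\pi/4,\pi/4]$ in which the pivot elements are set to zero. For every rule that chooses between $\phi_k$ and $\phi_k+\pi/2$ without knowing the later angles, there are a nondiagonal $A$ and angles such that $S^2(A^{(tN)})=\gamma_t(\Or)S^2(A)$.
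\end{itemize}
\end{Theorem}

\begin{proof}
Set $W_k=\langle w^{(k)},x(A^{(k)})\rangle$, so that $W_{tN}=S^2(A^{(tN)})$. By~\eqref{average}, \eqref{weights} and the symmetry of $P_k$, the two possible values of $W_{k+1}$ have mean $W_k$. The inner value exceeds the outer one by $2\Delta$, with $\Delta$ from the weighted rule. That rule therefore takes the smaller value, which proves (i). Under the random rule $\E W_{k+1}=\E W_k$. The maximum in (ii) is attained when $x(A)=e_p$, where $w^{(0)}_p=\gamma_t$.

For (iii) start with the same $A$. The difference between the two values of $W_{k+1}$ is a continuous function of $\phi_k$ that changes its sign when $\phi_k$ increases by $\pi/2$. Let $\phi_k\in[-\pi/4,\pi/4]$ be a zero of this function. Then $W_{k+1}=W_k$ for either choice.
\end{proof}

Assertions (i) and (ii) also hold for the block Jacobi method with $n$ block columns of equal width. One sets $x_{rs}=2\|A_{rs}\|_F^2$ and interchanges whole block rows and columns. The proof is unchanged, because all diagonal blocks are diagonal after the first cycle. Thus the constants do not depend on the block size either.

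\subsection{Tokens}

The weights have a combinatorial meaning. Place tokens on the positions $1,\ldots,n$. In step $k$ exchange the contents of the positions $i_k$ and $j_k$ with probability $1/2$. Two tokens \emph{meet} in step $k$ if they occupy these two positions. The pair of positions of two given tokens is a Markov chain with the symmetric, doubly stochastic transition matrices
\begin{equation}\label{Q}
Q_k=P_k+e_{p_k}e_{p_k}^T .
\end{equation}
The matrices $P_k$ describe the same chain killed at the first meeting. Consequently, $w^{(0)}_{rs}$ \emph{is the probability that the tokens starting at $r$ and $s$ do not meet during $t$ cycles}.

\begin{Proposition}\label{prop:all}
Every ordering satisfies $\gamma_1(\Or)<1$ and $d(\Or)\leq\lceil(2n-3)\ln(4N)\rceil$.
\end{Proposition}

\begin{proof}
If no exchange occurs during a cycle, then any two tokens meet. Hence $\gamma_1<1$.

Let $x^{(k+1)}=P_kx^{(k)}$. In one cycle a given entry is changed by at most $2n-3$ steps, and it vanishes after one of them. The Cauchy-Schwarz inequality and the orthogonality of the projections give
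\[
\|x^{(0)}\|_2^2\leq(2n-3)\sum_{k<N}\|x^{(k)}-x^{(k+1)}\|_2^2=(2n-3)\big(\|x^{(0)}\|_2^2-\|x^{(N)}\|_2^2\big).
\]
Therefore $\gamma_t^2\leq\|w^{(0)}\|_2^2\leq N(1-1/(2n-3))^t$.
\end{proof}

We shall need one more standard fact. Let $v(x)$ be the sum of the squared deviations of the entries of $x$ from their mean. Then
\begin{equation}\label{gap}
v(x)-v(Q_kx)=\frac12\sum_{r\neq i_k,j_k}(x_{i_kr}-x_{j_kr})^2,\qquad
\sum_{(i,j)\in\mathcal P_n}\ \sum_{r\neq i,j}(x_{ir}-x_{jr})^2\geq n\,v(x).
\end{equation}
The inequality holds because the smallest positive Laplacian eigenvalue of the line graph of the complete graph on $n$ vertices is $n$.

\section{The rate of convergence for different pivot strategies}\label{sec:strategies}

\subsection{A parallel strategy}

Let $n=2^m$, $m\geq2$. Identify the indices with the elements of the field $\mathbb F_n$, and let $\omega$ generate its multiplicative group. \emph{Round} $\ell$ consists of the $n/2$ disjoint pairs
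\[
(r,\,r+\omega^\ell),\qquad r\in\mathbb F_n,
\]
taken in any order. The rounds $\ell=0,\ldots,n-2$ contain every pair exactly once. We call the resulting ordering the \emph{shift-register ordering} $\Or_{\rm sr}$. In binary notation, the partner of $r$ is obtained by an exclusive or with the state of a linear feedback shift register.

\begin{Theorem}\label{tm:shift}
Let $n=2^m$, $m\geq2$, and let $q(L)$ be the probability that $L$ independent fair bits contain no $m-1$ consecutive zeros. Then
\[
\gamma_t(\Or_{\rm sr})=q\big(t(n-1)-1\big),\qquad \gamma_1(\Or_{\rm sr})\leq\eu^{-1+(m-1)/n}<\frac12 .
\]
In particular, under the weighted rule with $t=1$ every cycle at least halves $S^2(A)$.
\end{Theorem}

\begin{proof}
Since $\omega^{n-1}=1$, the formula for round $\ell$ remains valid in later cycles. If two tokens are at $r$ and $s$ when round $\ell$ begins, set $\xi_\ell=(r+s)\omega^{-\ell}\neq0$. They meet in this round if and only if $\xi_\ell=1$. Otherwise they are moved by two independent coins, and
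\[
\xi_{\ell+1}=(\xi_\ell+\beta_\ell)\,\omega^{-1},
\]
where $\beta_\ell\in\{0,1\}$ is a fair bit independent of the past.

Any $m$ consecutive powers of $\omega$ form a basis of $\mathbb F_n$ over $\mathbb F_2$. Let $\lambda:\mathbb F_n\to\mathbb F_2$ be the nonzero linear functional that vanishes at $1,\omega,\ldots,\omega^{m-2}$. Then $\lambda(\omega^{-1})=1$. Define
\[
y(\xi)=\big(\lambda(\xi),\lambda(\omega\xi),\ldots,\lambda(\omega^{m-2}\xi)\big).
\]
These $m-1$ functionals are independent, because $\xi\mapsto\lambda(\zeta\xi)$ is nonzero for $\zeta\neq0$. The kernel of $y$ is therefore $\{0,1\}$, and the tokens meet in round $\ell$ exactly when $y(\xi_\ell)=0$. If they do not meet, then
\[
y(\xi_{\ell+1})=\big(\lambda(\omega^{-1}\xi_\ell)+\beta_\ell,\ \lambda(\xi_\ell),\ldots,\lambda(\omega^{m-3}\xi_\ell)\big).
\]
Thus each round shifts a new fair bit into a register of length $m-1$, and the tokens meet when the register contains only zeros. Before the last round of cycle $t$, there are $t(n-1)-1$ new bits. Hence every entry of $w^{(0)}$ is at most $q(t(n-1)-1)$, with equality if $\lambda(\xi_0)=1$.

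We have $q(m-1)=1-2/n$. For $L\geq m$, the first run of $m-1$ zeros ends at place $L$ if and only if the first $L-m$ bits contain no such run and the last $m$ bits are $1,0,\ldots,0$. Therefore
\[
q(L-1)-q(L)=q(L-m)/n\geq q(L-1)/n .
\]
It follows that $q(L)\leq\eu^{-(L-m+3)/n}$ for $L\geq m-1$. Take $L=n-2$ and note that $(m-1)/n\leq1/4$ and $\eu^{-3/4}<1/2$.
\end{proof}

For $n=4$ this is a parallel ordering of the kind studied in~\cite{BH17}, and $\gamma_1=1/4$. For $n=8$ we get $\gamma_1=21/64$. Between two rounds the weight of $(r,s)$ depends only on $r+s$, and inside a round it is zero or an average of at most four such values. Hence, for $t=1$, a table of $O(n^2)$ numbers suffices. The random rule needs no table, and it allows all steps of a round to be performed at once. Recursions of the same type as that for $q$ describe regular mating systems in population genetics~\cite{KC}.

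\subsection{The best constant}

The next theorem shows that $\Or_{\rm sr}$ is asymptotically optimal. Its proof applies to any sequence of $tN$ pivot pairs fixed in advance, cyclic or not.

\begin{Theorem}\label{tm:lower}
There is an absolute constant $C$ such that, for every ordering $\Or$ of $\mathcal P_n$ and every $t\geq1$,
\[
\gamma_t(\Or)\geq\eu^{-t}-Ctn^{-1/6}.
\]
\end{Theorem}

\begin{proof}
Set $K=tN$, $x^{(0)}=\one$, $x^{(k+1)}=P_kx^{(k)}$, and let $\xi_k=x^{(k)}_{p_k}\in[0,1]$ be the amount removed in step $k$. Then
\begin{equation}\label{removed}
\gamma_t\geq\frac1N\langle w^{(0)},\one\rangle=\frac1N\langle\one,x^{(K)}\rangle=1-\frac1N\sum_{k<K}\xi_k .
\end{equation}
Fix $h\in[0,1]$ and let $\mathcal K=\{k<K \mid \xi_k\geq1-h\}$. We first prove that, uniformly in $h$,
\begin{equation}\label{level}
\frac1N\sum_{k\in\mathcal K}\xi_k\leq h+O(tn^{-1/6}).
\end{equation}

Let $f_0,\ldots,f_{K-1}$ be the unit vectors of $\mathbb R^K$. Attach to each index $r$ a vector $z_r\in\mathbb R^K$, initially zero. In step $k$, with the pivot pair $(i,j)$, replace both $z_i$ and $z_j$ by $(z_i+z_j)/2$. If $k\in\mathcal K$, also add $\sqrt{\xi_k/2}\,f_k$ to both. All coordinates are nonnegative, and before step $k$ we have
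\begin{equation}\label{gram}
\|z_r\|_2\leq1,\qquad \langle z_r,z_s\rangle\leq1-x^{(k)}_{rs},\quad r\neq s .
\end{equation}
This follows by induction. For a pair with exactly one pivot index, both sides of the second inequality are averaged. The new common value of $z_i$ and $z_j$ has squared norm at most $\frac14(2+2(1-\xi_k))+\xi_k/2=1$.

After the last step, the mean of the vectors $z_r$ is
\[
u=\frac1n\sum_{k\in\mathcal K}\sqrt{2\xi_k}\,f_k,\qquad \|u\|_2^2=\frac2{n^2}\sum_{k\in\mathcal K}\xi_k\leq1 .
\]
We follow the numbers $a_r=\langle z_r,u\rangle$. Step $k$ averages $a_i$ and $a_j$ and, if $k\in\mathcal K$, adds $\xi_k/n$ to both. They start at zero, and their final mean is $\|u\|_2^2$.

Divide the steps into consecutive groups of length $L=\lceil n^{3/2}\rceil$, the last one possibly shorter. Let $z_r^\circ$ be the part of $z_r$ whose coordinates belong to groups before the current one. Within a group these parts are only averaged, and each step lowers $\sum_r\|z_r^\circ\|_2^2\leq n$ by $\frac12\|z_i^\circ-z_j^\circ\|_2^2$. Put $\eta=n^{-1/6}$ and call a step \emph{bad} if $\|z_i^\circ-z_j^\circ\|_2>2\eta$. A group contains at most $n/(2\eta^2)$ bad steps.

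Let $k\in\mathcal K$ be a step that is not bad. By~\eqref{gram} and nonnegativity, $\langle z_i^\circ,z_j^\circ\rangle\leq h$, so
\[
\big\|\tfrac12(z_i^\circ+z_j^\circ)\big\|_2^2=\langle z_i^\circ,z_j^\circ\rangle+\tfrac14\|z_i^\circ-z_j^\circ\|_2^2\leq h+\eta^2 .
\]
The part of $u$ belonging to the current group has norm at most $\sqrt{2L}/n$. Hence, after this step,
\[
a_i=a_j\leq\theta,\qquad \theta=\|u\|_2\sqrt h+\eta+\frac{\sqrt{2L}+1}{n}.
\]
Consider $\Psi=\sum_r\max\{a_r-\theta,0\}$. We have just seen that such a step does not increase $\Psi$. By convexity, neither does a step outside $\mathcal K$, and any remaining step increases it by at most $2/n$. At the end $\Psi\leq\lceil K/L\rceil\eta^{-2}$, and therefore
\[
\|u\|_2^2\leq\theta+\Psi/n\leq\tfrac12\big(\|u\|_2^2+h\big)+O(tn^{-1/6}).
\]
This proves~\eqref{level}.

Now let $s=\eu^{-t}$. Every $\xi\in[0,1]$ satisfies $\xi\leq s+\xi\int_s^{\max\{s,\xi\}}sy^{-2}\,dy$. Summing over $k$ and using~\eqref{level} with $h=1-y$, we get
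\[
\frac1N\sum_{k<K}\xi_k\leq ts+\int_s^1\frac{s(1-y)}{y^2}\,dy+O(tn^{-1/6})=1-s+O(tn^{-1/6}).
\]
The assertion follows from~\eqref{removed}.
\end{proof}

\subsection{Almost all cyclic strategies}

A property holds for \emph{almost all} orderings of a class if the fraction of the orderings having it tends to one as $n\to\infty$. Note that $\gamma_t$ does not depend on the matrix, so one such ordering serves for all matrices and all cycles.

\begin{Theorem}\label{tm:random}
Let $\epsilon>0$. Almost all orderings $\Or$ of $\mathcal P_n$ satisfy $|\gamma_1(\Or)-1/\eu|<\epsilon$.
\end{Theorem}

\begin{proof}
In view of Theorem~\ref{tm:lower}, we only need the upper bound. Draw $\Or$ uniformly at random and set $L=\lceil n^{5/4}\rceil$. We claim that, with probability tending to one,
\begin{equation}\label{mix}
\text{all entries of }Q_{k-1}\cdots Q_{k-L}\text{ are within }n^{-3}\text{ of }1/N,\qquad L\leq k\leq N .
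\end{equation}
Fix $k$, apply the factors successively to a unit vector $e_p$, and call the current vector $x$. Given the earlier pairs in this window, the next pair is uniform among the others. Suppose that so far no index has occurred more than $n/8$ times in the window. Since $\frac12(a-b)^2\leq(a-c)^2+(b-c)^2$, the decrements in~\eqref{gap}, summed over the used pairs, are at most $nv(x)/4$. Summed over all pairs they are at least $nv(x)/2$. So the next step lowers $v(x)$ in expectation by at least $nv(x)/(4N)\geq v(x)/(2n)$.

Some index occurs more than $n/8$ times in the window with probability at most $n2^n(L/N)^{n/8}$. By Markov's inequality, the final vector has $v(x)>n^{-6}$ with probability at most
\[
n^6\eu^{-L/(2n)}+n2^n(L/N)^{n/8}.
\]
Summing over at most $N^2$ choices of $k$ and $p$ proves the claim.

For $l<k<N$ with $k-l\leq L$, let $\pi_{lk}=e_{p_k}^TQ_{k-1}\cdots Q_{l+1}e_{p_l}$, and let $R$ be the sum of all these numbers. Given $p_l,\ldots,p_{k-1}$, the pair $p_k$ is uniform on at least $N-L$ pairs. Hence $\E\pi_{lk}\leq1/(N-L)$, and $R/N\to0$ in probability.

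Assume~\eqref{mix}. Let $x^{(0)}=e_p$ be any unit vector, $x^{(k+1)}=P_kx^{(k)}$, $\sigma_k=\langle\one,x^{(k)}\rangle$ and $\xi_k=\sigma_k-\sigma_{k+1}=x^{(k)}_{p_k}$. From~\eqref{Q} we have
\[
\xi_k=e_{p_k}^TQ_{k-1}\cdots Q_{k-L}x^{(k-L)}-\sum_{l=k-L}^{k-1}\xi_l\pi_{lk},\qquad L\leq k<N .
\]
This first gives $\xi_k\leq2/N$ for $k\geq L$, and then
\[
\xi_k\geq\frac{\sigma_k}N-n^{-3}-\frac2N\sum_{l=k-L}^{k-1}\pi_{lk},\qquad k\geq2L .
\]
Consequently $w^{(0)}_p=\sigma_N\leq(1-1/N)^{N-2L}+Nn^{-3}+2R/N$. The right-hand side does not depend on $p$ and tends to $1/\eu$ in probability.
\end{proof}

Together with $\gamma_1<1$, this gives an absolute constant $\gamma<1$ such that every order $n$ admits an ordering with $\gamma_1\leq\gamma$. For an explicit method, one can border $A$ by zeros until its order is a power of two and use $\Or_{\rm sr}$.

\subsection{Serial strategies with permutations}

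Let $\mathcal C^{(n)}$ be the class of the orderings
\[
(1,\tau_1(2)),\ldots,(1,\tau_1(n)),\ (2,\tau_2(3)),\ldots,(2,\tau_2(n)),\ \ldots,\ (n-1,n),
\]
where $\tau_i$ is a permutation of $\{i+1,\ldots,n\}$. It is one of the four classes of serial orderings with permutations from~\cite{HB17,HB}. The row-cyclic ordering $\Or_{\rm row}$ corresponds to the identity permutations. The estimate in~\cite{HB} is the same for all members of the class, but our constants differ widely.

\begin{Theorem}\label{tm:serial}
\
\begin{itemize}
\item[(i)] We have $\gamma_t(\Or_{\rm row})\geq1-4\sqrt{t/(n-1)}$. Hence $d(\Or_{\rm row})\geq(n-1)/64$.
\item[(ii)] Let $\epsilon>0$. Almost all $\Or\in\mathcal C^{(n)}$ satisfy $\gamma_2(\Or)\leq1/2+\epsilon$ and $d(\Or)\leq4$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Keep a list of the indices, initially $1,\ldots,n$, and interchange the two pivot indices in the list in every step. Under $\Or_{\rm row}$ they are always neighbors. Indeed, in the first cycle the indices $1,2,\ldots$ travel in turn to the right until the list is reversed, and the second cycle is the mirror image of the first. Define the \emph{level} of a token as the place of its position in the list. Then each step exchanges, with probability $1/2$, the tokens on two adjacent levels.

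We use the forward and backward martingale decomposition of~\cite{LZ}. Let $Y_k$ be the level of a uniformly chosen token before step $k$. Let $\bar Y_k$ be the midpoint of the two pivot levels if the token is on one of them, and $\bar Y_k=Y_k$ otherwise. The variables $Y_{k+1}-\bar Y_k$ are martingale differences with second moment $1/(2n)$. The reversed chain is of the same kind, so the same holds for the variables $Y_k-\bar Y_k$ in reversed time. Hence
\[
\E|Y_{tN}-Y_0|\leq2\sqrt{tN/(2n)}=\sqrt{t(n-1)} .
\]
A permutation $\pi$ has at most $\sum_r|\pi(r)-r|$ inversions~\cite{DG}. So the expected number of pairs of tokens that end in reversed order is at most $n\sqrt{t(n-1)}$. If two tokens meet, then changing the coin of their first meeting exchanges their later paths. Given that they meet, they therefore end in reversed order with probability $1/2$. Thus the probability of a meeting, averaged over the $N$ pairs, is at most $2n\sqrt{t(n-1)}/N=4\sqrt{t/(n-1)}$.

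(ii) Let the permutations $\tau_i$ be independent and uniform, and set $L=\lceil n^{1/4}\rceil$. The proof has three parts.

\emph{The mean weight.} For a pair among the last $p$ indices, let $w$ be the probability that tokens placed there do not meet during the rows $n-p+1,\ldots,n-1$. Let $\sigma_p$ be the sum of these weights and $\bar w_p=\sigma_p/\binom p2$. To pass to $p+1$, put $i=n-p$, extend $w$ by ones on the pairs $(i,r)$, $r>i$, and apply $P_{ij_1},\ldots,P_{ij_p}$. Here $j_1,\ldots,j_p$ is the reversed order of row $i$, which is uniform and independent of $w$. The entry annihilated by $P_{ij_s}$ equals
\[
2^{1-s}+\sum_{l<s}2^{l-s}w_{j_lj_s},
\]
and its conditional expectation is $\bar w_p+2^{1-s}(1-\bar w_p)$. For $g_p=\sigma_p-\frac12\binom p2$ we obtain
\[
g_{p+1}=\Big(1-\frac2{p-1}\Big)g_p+D_p+O(1),\qquad p\geq3,
\]
where the $D_p$ are martingale differences with $|D_p|\leq p$. Hence $\E g_p^2=O(p^3)$, and
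\begin{equation}\label{half}
\bar w_{n-L}\to1/2\quad\text{in probability}.
\end{equation}

\emph{Mixing in the first $L$ rows.} Start the chain~\eqref{Q} at a given pair. Let $x$ be its distribution at the beginning of row $i\leq L$, restricted to the pairs in $\{i,\ldots,n\}$. Let $x'$ be the further restriction to $\{i+1,\ldots,n\}$. Set $p=n-i$, and let $\Delta$ be the expected decrease of $v(x)$ during row $i$, given the earlier rows.

Consider a step before which the set $J$ of unvisited columns has $q\geq3$ elements. The entries inside $J$ are still unchanged, and the next column is uniform in $J$. Whatever the current entries in row $i$ are, the expected decrease in this step is at least
\[
\frac1{2q}\sum_{r\in J}\min_y\sum_{j\in J\setminus\{r\}}(y-x_{jr})^2
=\frac1{2q(q-1)}\sum_{r\in J}\ \sum_{\{j,j'\}\subseteq J\setminus\{r\}}(x_{jr}-x_{j'r})^2 .
\]
A given triple lies in $J$ with probability $\binom q3/\binom p3$. Applying~\eqref{gap} to $x'$ we get
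\[
\Delta\geq\sum_{q=3}^p\frac{q-2}{2(p-1)(p-2)}\,v(x')=\frac14v(x').
\]
The first step alone gives $\Delta\geq\frac1{2p}\sum_{j,r>i,\,j\neq r}(x_{ir}-x_{jr})^2$. If $c$ is the mean of $x'$, it follows that $(p-1)\sum_{r>i}(x_{ir}-c)^2\leq4p\Delta+4v(x')$. For $p\geq5$ we conclude that
\[
v(x)\leq v(x')+\sum_{r>i}(x_{ir}-c)^2\leq2v(x')+5\Delta\leq13\Delta .
\]
Restriction does not increase $v$, so after $L$ rows $\E v\leq(12/13)^L$. Hence, with probability tending to one, for every starting pair the distribution after row $L$ satisfies
\begin{equation}\label{rowmix}
x_{rs}\leq\tbinom{n-L}2^{-1}+n^{-3},\qquad r,s>L .
\end{equation}

\emph{Tokens that stop early.} A token that is on position $i$ after row $i$ stays there until the cycle ends. We say that it \emph{stops early} if $i\leq L$. Let $u_r$ be the probability of this event, over the coins, for the token starting at $r$. Then $\sum_ru_r=L$. Averaged over $\tau_i$, a token that has not yet stopped does so in row $i$ with probability at most $1/(n-i)$. Thus $\E\sum_{r\leq L}u_r\leq L^2/(n-L)\to0$.

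Assume~\eqref{rowmix} and follow any token. Give it a companion on a uniformly chosen other position. The companion stops early with probability at most $L/(n-1)$. For large $n$, the probability that neither stops early and our token is on a given position after row $L$ is at most $3/n$. The later steps are doubly stochastic, so this bound also holds at the end of the cycle. Therefore our token stops early in the \emph{second} cycle with probability at most
\[
\rho=\sum_{r\leq L}u_r+\frac L{n-1}+\frac{3L}n .
\]
Finally, apply~\eqref{rowmix} to the second cycle and count only the meetings after its row $L$. This gives $\gamma_2\leq2\rho+\bar w_{n-L}+Nn^{-3}$. The assertion follows from~\eqref{half} and $\gamma_4\leq\gamma_2^2$.
\end{proof}

\subsection{The number of cycles}

Cycles with inner rotations do not increase the off-norm. We can therefore insert them to retain the quadratic convergence of the usual method~\cite{Wi}.

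\begin{Corollary}\label{cor:count}
Let the eigenvalues of $A$ be simple, with smallest distance $\delta$, and let $d=d(\Or)$. Alternate $d$ cycles under the weighted rule with one cycle of inner rotations. For $0<\epsilon<1/4$, the off-norm is at most $\epsilon\delta$ after
\[
O\big(d\log(2+nS(A)/\delta)+d\log\log(1/\epsilon)\big)
\]
cycles, with an absolute implied constant.
\end{Corollary}

\begin{proof}
By Theorem~\ref{tm:basic}, the first term suffices to reach an off-norm $S$ with $nS/\delta\leq1/2$. From then on, the diagonal elements differ by at least $\delta/2$, by Weyl's inequality. In an inner cycle,~\eqref{angles} gives $|\phi_k|\leq2|a^{(k)}_{i_kj_k}|/\delta$. Since $2\sum_k|a^{(k)}_{i_kj_k}|^2\leq S^2$, we have $\sum_k|\phi_k|\leq nS/\delta$.

Each step acts on the off-diagonal part by a Jacobi annihilator. This linear map has norm at most one, and it differs by at most $|\phi_k|$ from the annihilator with angle zero. The product of the latter maps over a cycle vanishes. Hence the new off-norm satisfies $nS'/\delta\leq(nS/\delta)^2$.
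\end{proof}

We have $d=1$ for $\Or_{\rm sr}$ and for almost all orderings. If, in addition, $S(A)/\delta$ is bounded by a power of $n$, the count is $O(\log n+\log\log(1/\epsilon))$.

\section{An application to Jacobi methods for the PGEP}\label{sec:pgep}

Consider $Ax=\lambda Bx$, where $A$ and $B$ are Hermitian and $B$ is positive definite. The Cholesky-Jacobi (CJ) method~\cite{Ha,HB} first scales the pair so that $B$ has unit diagonal. It then performs the steps
\begin{equation}\label{cj}
A^{(k+1)}=Z_k^*A^{(k)}Z_k,\qquad B^{(k+1)}=Z_k^*B^{(k)}Z_k .
\end{equation}
The nonsingular matrix $Z_k$ differs from the identity only in its pivot submatrix $\hat Z_k$, which is an inverse Cholesky factor multiplied by a Jacobi rotation. It diagonalizes both pivot submatrices and preserves the unit diagonal of $B^{(k)}$. Taking the outer rotation amounts to interchanging the two pivot columns of $Z_k$. The \emph{random rule} again decides this by a coin. We use no other property of the method.

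For a positive definite $H$ let $H_S=\diag(H)^{-1/2}H\diag(H)^{-1/2}$, and let $\kappa(H_S)$ be its spectral condition number. Following~\cite{DS}, set
\[
\Gamma(H)=\tr(H_S^{-1})-n=\sum_rh_{rr}(H^{-1})_{rr}-n .
\]
The eigenvalues $\theta_r$ of $H_S$ have sum $n$, so $\Gamma(H)=\sum_r(\theta_r-1)^2/\theta_r$. Therefore
\begin{equation}\label{Gamma}
S^2(H_S)\leq n\Gamma(H),\qquad \frac{\kappa(H_S)}n\leq\|H_S^{-1}\|_2\leq n+\Gamma(H)\leq n\kappa(H_S).
\end{equation}
The role of $x(A)$ is taken by the vector $y(H)\in\mathbb R^N$ with the entries
\[
y_{rs}(H)=-2\re\big(h_{rs}(H^{-1})_{sr}\big).
\]
It is invariant under diagonal scaling of $H$, but its entries can have either sign.

\begin{Lemma}\label{lm:y}
Let $H$ be positive definite.
\begin{itemize}
\item[(i)] $\langle\one,y(H)\rangle=\Gamma(H)$.
\item[(ii)] $|\langle w,y(H)\rangle|\leq(n-1)\|w\|_\infty\Gamma(H)$ for all $w\in\mathbb R^N$.
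\item[(iii)] Let $Z$ be nonsingular and differ from the identity only in the plane $(i,j)$. Suppose that $H'=Z^*HZ$ has $h'_{ij}=0$, and let $H''$ arise from $H'$ by interchanging the indices $i$ and $j$. Then $\frac12(y(H')+y(H''))=P_{ij}\,y(H)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $F$ be the real symmetric matrix with the entries $\re(h_{rs}(H^{-1})_{sr})-\delta_{rs}$. Its rows have sum zero and its trace is $\Gamma(H)$, which gives (i).

The matrix $F$ is positive semidefinite, as was observed by Fiedler~\cite{Fi}. Indeed, for $c\in\mathbb R^n$ and $C=\diag(c)$,
\[
c^TFc=\|H^{1/2}CH^{-1/2}\|_F^2-\sum_rc_r^2\geq0,
\]
because the $c_r$ are the eigenvalues of $H^{1/2}CH^{-1/2}$. Let $W$ be the symmetric matrix with zero diagonal and the entries $w_{rs}$. Then $|\langle w,y(H)\rangle|=|\tr(WF)|\leq\|W\|_2\tr F$, which gives (ii).

For $r\notin\{i,j\}$, the row $(h_{ri},h_{rj})$ is multiplied from the right by $\hat Z$. The column with the entries $(H^{-1})_{ir}$, $(H^{-1})_{jr}$ is multiplied from the left by $\hat Z^{-1}$. Hence $y_{ir}+y_{jr}$ is preserved, and the interchange exchanges its two terms. The entry $y_{ij}$ becomes zero and the other entries do not change. This proves (iii).
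\end{proof}

\subsection{Convergence and the scaled condition numbers}

Suppose first that $A$ is positive definite too. Fix an ordering $\Or$, let $d=d(\Or)$, and set
\[
y^{(k)}=y(A^{(k)})+y(B^{(k)}),\qquad \Gamma_k=\Gamma(A^{(k)})+\Gamma(B^{(k)}),\qquad s(k)=\lfloor k/(dN)\rfloor .
\]
We have $\|P_0\cdots P_{k-1}\one\|_\infty\leq2^{-s(k)}$. Define new weights by the convergent series
\[
\tilde w^{(k)}=\sum_{l\geq k}(3/2)^{s(l)}P_k\cdots P_{l-1}\one .
\]
They depend only on $\Or$ and satisfy $\tilde w^{(k+dN)}=\frac32\tilde w^{(k)}$. The \emph{weighted rule for pairs} takes the candidate with the smaller value of $\langle\tilde w^{(k+1)},y^{(k+1)}\rangle$. If the two inverses are computed once and updated along with the matrices, this test costs $O(n)$ operations.

\begin{Theorem}\label{tm:pgep}
Let $A$ and $B$ be positive definite and let $\Or$ be any ordering.
\begin{itemize}
\item[(i)] Under the random rule, $\E\Gamma_k\leq(n-1)2^{-s(k)}\Gamma_0$ for all $k\geq0$.
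\item[(ii)] Under the weighted rule for pairs, $\displaystyle\sum_{k\geq0}(3/2)^{s(k)}\Gamma_k\leq4dN(n-1)\Gamma_0$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lm:y}(i) and (iii), the random rule gives $\E\Gamma_k=\langle P_0\cdots P_{k-1}\one,y^{(0)}\rangle$. Now (i) follows from Lemma~\ref{lm:y}(ii).

For (ii) let $W_k=\langle\tilde w^{(k)},y^{(k)}\rangle$. This is the expectation of $\sum_{l\geq k}(3/2)^{s(l)}\Gamma_l$ if the process is continued by the random rule, so $W_k\geq0$. Since $\tilde w^{(k)}=(3/2)^{s(k)}\one+P_k\tilde w^{(k+1)}$, the two possible values of $W_{k+1}$ have mean $W_k-(3/2)^{s(k)}\Gamma_k$. The rule takes the smaller one, so the sum in (ii) is at most $W_0$. Finally, $\|\tilde w^{(0)}\|_\infty\leq dN\sum_{s\geq0}(3/4)^s=4dN$, and we apply Lemma~\ref{lm:y}(ii).
\end{proof}

By~\eqref{Gamma} and Proposition~\ref{prop:all}, under every cyclic ordering the sum of the two scaled condition numbers grows at most by a factor polynomial in $n$. This holds for all iterates under the weighted rule, and in expectation under the random rule. A shift extends the convergence estimate to indefinite $A$.

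\begin{Corollary}\label{cor:pgep}
Let $A$ be Hermitian, let $B$ be positive definite, and let $\mu>0$ bound the moduli of the eigenvalues of $(A,B)$. Let $0<\epsilon<1$. If the CJ method uses the weighted rule for the pair $(A+2\mu B,B)$, then
\[
\mu^{-2}S^2(A^{(k)})+S^2(B^{(k)})\leq\epsilon^2
\]
after $O\big(d(\Or)\log(n\kappa(B_S)/\epsilon)\big)$ cycles. Under the random rule the same bound holds in expectation.
\end{Corollary}

\begin{proof}
The matrix $H=A+2\mu B$ satisfies $\mu B\preceq H\preceq3\mu B$, and each step~\eqref{cj} also diagonalizes its pivot submatrix. We apply Theorem~\ref{tm:pgep} to $(H,B)$. We have $n+\Gamma(H)\leq3(n+\Gamma(B))$, so $\Gamma_0\leq4n\kappa(B_S)$. The diagonal elements of $H^{(k)}$ are at most $3\mu$. Using~\eqref{Gamma} we get
\[
\mu^{-2}S^2(A^{(k)})+S^2(B^{(k)})\leq2\mu^{-2}S^2(H^{(k)})+9S^2(B^{(k)})\leq18n\Gamma_k .
\]
It remains to note that $\log d=O(\log n)$.
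\end{proof}

\subsection{Relative accuracy}

We use the following model of rounding errors. Let $Z_k$ diagonalize the pivot submatrices of the current computed pair. For each of the two current matrices $H$, with $G=Z_k^*HZ_k$, the next iterate is $G+E$, where $E$ is Hermitian and
\begin{equation}\label{model}
|e_{rs}|\leq\varepsilon\,\kappa(\hat H_S)\sqrt{g_{rr}g_{ss}},\qquad1\leq r,s\leq n .
\end{equation}
Here $\hat H$ is the pivot submatrix. The errors may depend on the past and present coins, but not on the future ones.

Condition~\eqref{model} follows from the elementwise bound $|E|\leq\frac\varepsilon2|Z_k|^T|H||Z_k|$. It therefore covers floating-point updates in which the four entries of $\hat Z_k$ are available with small relative errors. We do not analyze particular formulas for these entries.

\begin{Theorem}\label{tm:accuracy}
Let $A$ and $B$ be positive definite, $\kappa=\max\{\kappa(A_S),\kappa(B_S)\}$ and $0<\delta<1$. For any ordering $\Or$, perform
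\[
K=d(\Or)N\big\lceil\log_2\big(\kappa(8n/\delta)^3\big)\big\rceil
\]
steps under the random rule. Suppose that~\eqref{model} holds with $\varepsilon\leq2^{-23}\delta^6K^{-4}n^{-10}\kappa^{-3}$. Then, with probability at least $1-\delta$, all iterates are positive definite, and the sorted quotients $a^{(K)}_{rr}/b^{(K)}_{rr}$ approximate the sorted eigenvalues of $(A,B)$ with relative errors at most $\delta$.
\end{Theorem}

We have not tried to optimize the exponents. The theorem says that, in this model, $O(\log(n\kappa/\delta))$ bits suffice, for any diagonal scaling of $A$ and $B$ and with no assumption on the intermediate matrices.

\begin{proof}
Set $M=4Kn^2\kappa/\delta$ and $\zeta=16nM^2\varepsilon$. The assumption on $\varepsilon$ reads
\begin{equation}\label{small}
32Kn^2M\zeta\leq\frac{\delta^3}{256n}.
\end{equation}
Consider the auxiliary process in which the errors are switched off from the first $k$ with $\Gamma_k>M$.

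Take a step before that time. Then $\|H_S^{-1}\|_2\leq2M$ by~\eqref{Gamma}, so $\kappa(\hat H_S)\leq4M$. We can write $G_S=Y^*H_SY$, where $Y$ acts in the pivot plane and $\hat Y^*\hat H_S\hat Y=I_2$. Thus $\|Y^{-1}\|_2^2\leq2$ and $\|G_S^{-1}\|_2\leq4M$. Scale $G$ and $E$ so that $G=G_S$. Then $|e_{rs}|\leq4M\varepsilon\leq\zeta$, $\|E\|_2\leq4nM\varepsilon$, and
\begin{equation}\label{loewner}
(1-\zeta)G\preceq G+E\preceq(1+\zeta)G .
\end{equation}
As $\zeta\leq1/2$, the new iterate is positive definite, with
\[
\|(G+E)^{-1}\|_2\leq8M,\qquad\|(G+E)^{-1}-G^{-1}\|_2\leq8M\zeta .
\]
Hence each entry of $y(G+E)-y(G)$ has modulus at most $32M\zeta$. The errors in both matrices together change $y^{(k+1)}$ by at most $32n^2M\zeta$ in the $1$-norm.

The maps $P_k$ do not increase the $1$-norm, and $\Gamma_0\leq2n\kappa$. The proof of Theorem~\ref{tm:pgep}(i), together with~\eqref{small}, now gives
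\[
\E\Gamma_k\leq2n(n-1)\kappa\,2^{-s(k)}+\frac{\delta^3}{256n},\qquad k\leq K .
\]
In particular, $\E\Gamma_k\leq2n^2\kappa$ and $\E\Gamma_K\leq\delta^3/(128n)$. By Markov's inequality, with probability at least $1-\delta$ we have $\Gamma_k\leq M$ for all $k<K$ and $n\Gamma_K\leq(\delta/8)^2$. On this event the auxiliary process coincides with the actual one.

We finish with the minimax principle and the inequality $(1+z)/(1-z)\leq\eu^{3z}$, $0\leq z\leq1/2$. By~\eqref{loewner}, each step changes each eigenvalue of the pair by a factor between $\eu^{-3\zeta}$ and $\eu^{3\zeta}$. By~\eqref{Gamma}, each final matrix lies between $1-\delta/8$ and $1+\delta/8$ times its diagonal part. Since $K\zeta\leq\delta/100$, the ratio of a computed quotient to the corresponding eigenvalue lies between $\eu^{-\delta/2}$ and $\eu^{\delta/2}$. It therefore differs from one by at most $\delta$.
\end{proof}

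\end{document}
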